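\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{Def}{Definition}

\def\x{{\mathbf x}}
\def\y{{\mathbf y}}
\def\z{{\mathbf z}}
\def\g{{\mathbf g}}
\def\w{{\mathbf w}}
\def\bb{{\mathbf b}}
\def\cc{{\mathbf c}}
\def\uu{{\mathbf u}}
\def\vv{{\mathbf v}}
\def\cP{\mathcal{P}}
\def\cC{\mathcal{C}}
\def\cK{\mathcal{K}}
\def\cO{\mathcal{O}}
\def\CC{\mathbb{C}}
\def\RR{\mathbb{R}}
\def\E{\mathbb{E}}
\def\PP{\mathbb{P}}

\begin{document}
\pagestyle{plain}

\title{A Converse to Two-Stage Sparse Phase Retrieval for Low-Communication Decoders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two-stage methods recover an $s$-sparse $\x\in\CC^N$ from $|\cP\cC\x|^2$ by first retrieving $\cC\x$ and only then using sparsity. We prove a converse for Gaussian $\cC\in\CC^{m\times N}$ and arbitrary $\cP$. It applies to every decoder that exchanges at most $N^{1-\epsilon}/s$ bits when the columns of $\cC$ are divided among $s$ processors. This class contains the usual iterative solvers when $s$ is a small power of $N$. If such a decoder succeeds with $m=o(s^2\log N)$, then the intensities alone determine a list of $e^{\cO(m/s)}$ estimates of $\cC\x$, one of which is worth a constant times $s\log N$ linear measurements. When $s$ and the communication are $N^{o(1)}$, the resulting two-stage method recovers flat vectors of sparsity arbitrarily close to $s$. We do not show that the list can be computed efficiently. In the same $N^{o(1)}$ regime, with $s\ge\log N$, we determine the threshold of these decoders for noiseless i.i.d.\ Gaussian measurements: it is $(2+o(1))s^2\log N$. No hardness conjecture is used.
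\end{abstract}

\maketitle
\thispagestyle{empty}

\section{Introduction}
\label{sec:Intro}

We study the recovery of an $s$-sparse vector $\x\in\CC^N$, up to a global phase, from $M\ll N$ intensities
\begin{equation}
\bb:=|\mathcal{A}\x|^2,\qquad \mathcal{A}\in\CC^{M\times N},
\label{eq:meas}
\end{equation}
where $|\cdot|^2$ acts entrywise. When $\mathcal A$ has i.i.d.\ Gaussian entries, $\cO(s\log N)$ intensities determine $\x$ stably (see \cite{EM} for the real case). The robust and efficient algorithms known for general sparse vectors nevertheless use about $s^2\log N$ of them \cite{LV,CLM,SPARTA,JH}. Iwen, Viswanathan and Wang \cite{IVW} removed this gap by changing the matrix. They take $\mathcal A=\cP\cC$, where $\cC\in\CC^{m\times N}$ is a compressive sensing matrix and $\cP\in\CC^{M\times m}$ allows phase retrieval of arbitrary vectors in $\CC^m$. A first stage recovers $\cC\x$ with no reference to sparsity, and a second stage solves a linear problem. Related constructions appear in \cite{BM,YPB,BR}.

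The first stage asks a great deal of the measurements. They must be so strongly dependent that their phases can be inferred from their magnitudes alone. The restriction to such factorized designs is singled out in \cite{FGJR} as a limitation of the existing theory. One might hope for a weaker kind of dependence, which reveals nothing about the phases by itself but becomes useful to an algorithm that works with phases and sparsity together. So, {\it is the first stage a convenience, or is it a necessity}?

We show that a weak form of it is a necessity for a large class of algorithms. Throughout, $\cC$ is a complex Gaussian matrix and $\cP$ is completely arbitrary. Thus $\mathcal A$ is any random matrix with i.i.d.\ circularly symmetric Gaussian columns, and $\cP=\mathcal I$ is the i.i.d.\ design. Some restriction on the algorithm is unavoidable, since exhaustive search succeeds for $\cP=\mathcal I$. We divide the columns of $\cC$ among $s$ processors of unlimited power, and ask only that they exchange $S\le N^{1-\epsilon}/s$ bits. When $s$ is a small power of $N$, this allows the standard gradient, thresholding, alternating minimization and message passing methods, together with their initializations.

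Our main result, Theorem~\ref{thm:main}, extracts a first stage from any such decoder that succeeds with $m=o(s^2\log N)$. This first stage never sees $\cC$. From $\bb$ alone it produces $e^{\cO(m/s)}$ unit vectors, one of which satisfies $|\vv^*\cC\x|^2\ge c\,s\log N$ for a unit signal $\x$. At the rate $m=\cO(s\log N)$ of \cite{IVW}, the list has polynomial length and contains a vector having constant correlation with $\cC\x$. A linear second stage then approximates sparse vectors, and indeed signals from any model of comparable complexity (Corollary~\ref{cor:equiv}). If $Ss=N^{o(1)}$, it does so for flat vectors with an arbitrarily small relative loss in sparsity. We also prove a weaker converse for tests of low coordinate degree, a second class of algorithms that is not limited by communication (Theorem~\ref{thm:lowdeg}). Neither class contains all polynomial time algorithms, and the first stage we obtain need not be efficient.

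These ideas give concrete lower bounds. For the i.i.d.\ design, with $s\ge\log N$ and $Ss=N^{o(1)}$, the number of noiseless intensities needed is $(2+o(1))s^2\log N$. One pass of diagonal screening attains this, so further iteration does not even improve the constant (Theorem~\ref{thm:iid}). If $\cP$ mixes the entries of $\cC\x$ only in groups of size $r$, where $\log m\le r\le s$, the number needed is of order $s^2\log N/r$ (Theorem~\ref{thm:designs}).

Earlier evidence for the quadratic barrier concerns mainly independent measurements. It includes bounds for convex relaxations \cite{LV,OJFEH}, bounds for low-degree polynomials \cite{AV}, and reductions for noisy data from a variant of the planted clique conjecture \cite{BB,LBP}. Lower bounds for a fixed number of first-order iterations, in proportional dimensions, are in \cite{CMW}. We know of no earlier converse that covers arbitrary $\cP$. The first half of our proof adapts the information method for multiparty disjointness \cite{BJKS,Jayram}, which has been applied to other statistical problems in \cite{BGMNW,DH,GHPS}. The second half turns a test into a list of estimates, in the spirit of the Goldreich--Levin theorem \cite{GL}.

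\section{Background}
\label{sec:background}

A standard Gaussian vector in $\CC^m$ has i.i.d.\ entries with law $\mathcal N(0,1/2)+\mathrm{i}\,\mathcal N(0,1/2)$. The columns $\cc_1,\dots,\cc_N$ of $\cC$ are independent vectors of this kind. For a unit vector $\x$, the vector $\z:=\cC\x$ is then standard Gaussian, and $\bb=|\cP\z|^2$. We write $\uu\cdot\vv$ for the real inner product and $\Psi$ for the standard normal distribution function. Positive constants $c,C$ may change from line to line. We use Gaussian concentration and hypercontractivity freely \cite{Ledoux,Janson}.

\subsection{Phase Retrieval Without Sparsity}

The following property is a list version of weak recovery \cite{MM}. It involves neither $\cC$ nor sparsity.

\begin{Def}
The matrix $\cP$ has the $(L,q,p)$ list recovery property if there is a possibly randomized map $\Phi_\cP$, taking $\bb$ to unit vectors $\vv_1,\dots,\vv_L\in\CC^m$, such that
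$$\PP\Big[\max_{l\le L}|\vv_l^*\z|^2\ge q\Big]\ge p$$
when $\z$ is standard Gaussian and $\bb=|\cP\z|^2$.
\label{def:list}
\end{Def}

Exact phase retrieval gives $q\approx m$ with $L=1$, while a list chosen without looking at $\bb$ gives only $q=\cO(1+\log L)$. Theorem~\ref{thm:second} below shows that $q$ acts as a number of linear measurements.

\subsection{Decoders With Limited Communication}

Let $N=sn$, and split $\{1,\dots,N\}$ into consecutive groups $I_1,\dots,I_s$ of size $n$. Our lower bounds hold already for the random signal
\begin{equation}
\x=\frac1{\sqrt s}\sum_{h=1}^s{\mathbf e}_{J_h},
\label{eq:prior}
\end{equation}
where the $J_h\in I_h$ are uniform, independent of each other and of $\cC$.

\begin{Def}
An $S$-bit decoder is a protocol for $s$ parties. All of them know $\cP$, $\bb$ and a shared random string, and party $h$ also knows the columns $\cc_j$, $j\in I_h$. They write $S\ge1$ bits in total on a common board. The next writer is determined by the board and the shared data, and each bit is an arbitrary measurable function of what its writer knows. The final board and the shared data determine guesses $\hat J_h\in I_h$. The decoder succeeds if $\hat J_h=J_h$ for at least half of the indices $h$.
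\label{def:decoder}
\end{Def}

Consider an algorithm that makes $T$ passes over the columns of $\cC$. It may store any amount of data with each column, and may compute freely with $\cP$ and $\bb$, but it carries at most $W$ bits from one column to the next. The parties can simulate it by writing these bits on the board at the end of each group. At the end, each party announces where the estimate is largest in its group. This uses
$$S\le s\,(TW+\lceil\log_2N\rceil)$$
bits. A wrong guess contributes at least $1/(2s)$ to the squared error, so the decoder succeeds whenever the estimate is within $1/2$ of $\x$ up to phase.

Multiplication by $\cC$ or $\cC^*$, evaluation of a score for every column, entrywise thresholding, selection of the $s$ largest entries, and least squares on $\cO(s)$ columns each take $\cO(1)$ passes carrying $\cO(sm)$ numbers. The methods of \cite{CLM,SPARTA,JH,SR} are built from such steps. If $s$, $m$, $T$ and the word length are at most $N^{1/10}$, then $Ss=\cO(N^{3/5})$. If they are $N^{o(1)}$, then so is $Ss$.

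We need one fact about protocols. For laws on a finite set put $H^2(\Pi,\Pi')=\frac12\|\sqrt\Pi-\sqrt{\Pi'}\|_2^2\in[0,1]$. Recall that $H^2$ is at most half the relative entropy, and that the total variation distance is at most $\sqrt2H$. The following is due to Jayram \cite{Jayram}; see also \cite{BGMNW}. We include the short proof.

\begin{thm}
Fix a deterministic protocol and two input laws $\mu_h,\mu_h'$ for each party. For $A\subseteq\{1,\dots,s\}$, let $\Pi_A$ be the law of the board when the inputs are independent, with laws $\mu_h'$ for $h\in A$ and $\mu_h$ otherwise. Then
$$H^2(\Pi_{\{1,\dots,s\}},\Pi_\emptyset)\le4\sum_{h=1}^sH^2(\Pi_{\{h\}},\Pi_\emptyset).$$
\label{thm:jayram}
\end{thm}

\begin{proof}
The inputs that produce a given board form a product set. Hence $\Pi_A\Pi_B=\Pi_{A\cup B}\Pi_\emptyset$ pointwise for disjoint $A,B$, and the unit vectors $u_A=\sqrt{\Pi_A}$ satisfy $\|u_A-u_B\|_2=\|u_{A\cup B}-u_\emptyset\|_2$. For an even number $k$ of disjoint sets,
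$$\sum_{i<j}\|u_{A_i}-u_{A_j}\|_2^2\le k\sum_i\|u_{A_i}-u_\emptyset\|_2^2.$$
A random perfect matching contains each pair with probability $1/(k-1)$. So the sets can be merged in pairs while increasing $\sum_i\|u_{A_i}-u_\emptyset\|_2^2$ by a factor of at most $k/(k-1)$. Start with the singletons, padded with empty sets until their number is a power of two, and merge until one set remains. The total factor is at most $\prod_{j\ge1}(1-2^{-j})^{-1}<4$.
\end{proof}

\section{A Converse to the Two-Stage Technique}
\label{sec:Method}

Given $\z$, each column in the support of \eqref{eq:prior} has the law of
\begin{equation}
\cc_*:=\z/\sqrt s+\sqrt{1-1/s}\;\g,
\label{eq:cstar}
\end{equation}
where $\g$ is an independent standard Gaussian vector. Our first observation is that a decoder with little communication can succeed only if such a column can be recognized in isolation. The support columns are strongly dependent given $\z$, since their sum is fixed. This causes no difficulty, because we condition on all of them.

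\begin{prop}
For every $S$-bit decoder there are functions $\phi_\bb:\CC^m\to[0,1]$ such that $\E\phi_\bb(\g)\le S/N$ for every $\bb$, and
\begin{equation}
\PP[\,\text{success}\mid\z\,]\le\frac2n+\Big(8s\,\E[\phi_\bb(\cc_*)\mid\z]\Big)^{1/2}.
\label{eq:screen}
\end{equation}
\label{prop:screen}
\end{prop}

\begin{proof}
Fix a value of $\bb$ and of the random string $\omega$. Run the protocol with these values on fresh independent Gaussian columns, unrelated to $\bb$. Let $\Pi$ be the law of the board, and let $\Pi_{j,\cc}$ be its law when column $j$ is set equal to $\cc$. Define
$$\phi_\bb(\cc):=\E_\omega\,\frac1N\sum_{j=1}^NH^2(\Pi_{j,\cc},\Pi).$$
The mean of $H^2(\Pi_{j,\g},\Pi)$ is at most half the mutual information between column $j$ and the board. The columns are independent, so these mutual informations sum to at most the entropy of the board, which is at most $S\log2$. This proves the first claim.

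Now consider the true experiment. Condition on $\omega$, on $J=(J_h)$, and on the support columns $\cc_{J_1},\dots,\cc_{J_s}$. This fixes $\z$ and $\bb$, and leaves the other columns independent and Gaussian. By Theorem~\ref{thm:jayram}, the conditional law of the board is within total variation distance
$$\Big(8\sum_{h=1}^sH^2(\Pi_{J_h,\cc_{J_h}},\Pi)\Big)^{1/2}$$
of $\Pi$. The positions $J$ are independent of the values of the support columns. Hence, given $\z$, the sum above has mean $s\,\E[\phi_\bb(\cc_*)\mid\z]$. For the same reason a board drawn from $\Pi$ is independent of $J$ given $\z$. It guesses each $J_h$ with probability $1/n$, and so succeeds with probability at most $2/n$. Jensen's inequality now gives \eqref{eq:screen}.
\end{proof}

The test $\phi_\bb$ may be highly nonlinear, and it may respond to many different shifts. The next result converts any such test into linear ones, with almost no loss in strength.

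\begin{prop}
Let $0<\tau\le1/2$, $s\ge2/\tau$, $0<\alpha\le1/4$, $0<\beta<1$ and $R\ge1$. Suppose that
$$\Delta:=\sqrt{1-\tau}\;\Psi^{-1}(1-2\alpha)-\sqrt{2\log(1/\beta)}-\frac{\sqrt d}{s\sqrt\tau}-2>0.$$
Let $\g\sim\mathcal N(0,\mathcal I_d)$, and let $\phi:\RR^d\to[0,1]$ satisfy $\E\phi(\g)\le\alpha$. Then there is a random vector $\vv$ with $\|\vv\|_2\le1$, whose law depends only on $\phi,\tau,s$, such that
$$\PP[\vv\cdot\w\ge\Delta]\ge e^{-3R^2/\tau}$$
for every $\w$ with $\|\w\|_2\le R$ and $\E\phi(\w+\sqrt{1-1/s}\,\g)\ge\beta$.
\label{prop:extract}
\end{prop}

\begin{proof}
If $\phi=0$ almost everywhere, there is no such $\w$. Otherwise define the smooth functions
$$f(\y):=\E\phi(\y+\sqrt{1-\tau}\,\g)\in(0,1),\qquad F:=\sqrt{1-\tau}\;\Psi^{-1}\circ f.$$
Then $F$ is $1$-Lipschitz \cite{BL}. Indeed, for a unit vector $\uu$,
$$\sqrt{1-\tau}\;\uu\cdot\nabla f(\y)=\E\big[(\uu\cdot\g)\,\phi(\y+\sqrt{1-\tau}\,\g)\big]\le\Psi'\big(\Psi^{-1}(f(\y))\big),$$
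because among $[0,1]$-valued functions with a given mean, this expectation is largest for the indicator of a half-space. Put $\rho:=\sqrt{\tau-1/s}$ and take
$$\vv:=\nabla F(\rho\g).$$

Since $\E f(\sqrt\tau\g)\le\alpha$, Markov's inequality shows that $F(\sqrt\tau\g)$ has a median that is at most $\sqrt{1-\tau}\,\Psi^{-1}(2\alpha)$. Its variance is at most $\tau$, so its mean exceeds this median by at most $1$. Also $\sqrt\tau-\rho\le1/(s\sqrt\tau)$. Therefore
\begin{equation}
\E F(\rho\g)\le-\sqrt{1-\tau}\;\Psi^{-1}(1-2\alpha)+1+\frac{\sqrt d}{s\sqrt\tau}.
\label{eq:null}
\end{equation}
Next let $\w$ be as in the statement, and let $\xi\sim\mathcal N(0,1)$ be independent of $\g$. As $\rho^2+1-\tau=1-1/s$, we have
$$\beta\le\E f(\w+\rho\g)=\PP\big[F(\w+\rho\g)+\sqrt{1-\tau}\,\xi\ge0\big].$$
The random variable on the right is a $1$-Lipschitz function of $(\g,\xi)$. Gaussian concentration gives
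\begin{equation}
\E F(\w+\rho\g)\ge-\sqrt{2\log(1/\beta)}.
\label{eq:planted}
\end{equation}

Subtract \eqref{eq:null} from \eqref{eq:planted} and apply the mean value theorem. For some $t\in[0,1]$,
$$\E\big[\w\cdot\nabla F(t\w+\rho\g)\big]\ge\Delta+1.$$
The integrand is at most $R$. So the set $G=\{\y:\w\cdot\nabla F(\y)\ge\Delta\}$ contains $t\w+\rho\g$ with probability at least $1/R$. The density of $t\w+\rho\g$ with respect to the law of $\rho\g$ has second moment $\exp(t^2\|\w\|_2^2/\rho^2)$. By the Cauchy--Schwarz inequality and $\rho^2\ge\tau/2$,
\[
\PP[\rho\g\in G]\ge R^{-2}e^{-2R^2/\tau}\ge e^{-3R^2/\tau}.\qedhere
\]
\end{proof}

Together, the two propositions give our main result.

\begin{thm}
For $\eta,\delta\in(0,1/2)$ there is a constant $C=C(\eta,\delta)$ with the following property. Let $s\ge2/\eta$, let $\cP\in\CC^{M\times m}$ be arbitrary, and suppose that some $S$-bit decoder with $S\le N$ succeeds with probability at least $p$. Then $\cP$ has the $(L,q,p-\delta)$ list recovery property with
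\begin{equation}
L\le e^{C(1+m/s)},\qquad
q=s\left((1-\eta)\sqrt{\log\frac NS}-\sqrt{\log s}-C\Big(1+\frac{\sqrt m}s\Big)\right)_+^2.
\label{eq:main}
\end{equation}
\label{thm:main}
\end{thm}

\begin{proof}
Put $\delta_0=\delta/3$. We may assume that $q>0$. Then $N/(Ss)\ge e^{C^2}$, so for large $C$ we have $S/N\le1/4$ and $n\ge4/\delta_0$.

With probability at least $p-\delta_0$ over $\z$, the conditional success probability is at least $\delta_0$. For these $\z$, Proposition~\ref{prop:screen} gives $\E[\phi_\bb(\cc_*)\mid\z]\ge\delta_0^2/(32s)$. Except with probability $\delta_0$, we also have $\|\z\|_2^2\le m/\delta_0$.

Identify $\cc\in\CC^m$ with $\sqrt2\,\cc\in\RR^{2m}$, so that the mean of $\cc_*$ becomes $\w=\sqrt{2/s}\,\z$. Apply Proposition~\ref{prop:extract} to $\phi_\bb$ with
$$d=2m,\qquad\tau=\eta,\qquad\alpha=\frac SN,\qquad\beta=\frac{\delta_0^2}{32s},\qquad R^2=1+\frac{2m}{s\delta_0}.$$
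Since $\Psi^{-1}(1-2\alpha)\ge\sqrt{2\log(1/\alpha)}-\cO(1)$, we have $\sqrt{s/2}\,\Delta\ge\sqrt q$ when $C$ is large. Let $\Phi_\cP$ draw $L=\lceil e^{3R^2/\eta}\log(1/\delta_0)\rceil$ independent copies of $\vv$ and normalize them, replacing zero vectors arbitrarily. This uses only $\bb$. For each $\z$ as above, some copy has $\vv\cdot\w\ge\Delta$, and hence $|\vv^*\z|^2\ge q$, except with probability $\delta_0$.
\end{proof}

We record a convenient special case. Fix $\epsilon\in(0,1)$ and suppose that $Ss\le N^{1-\epsilon}$. Then $\sqrt{\log(N/S)}-\sqrt{\log s}\ge\frac\epsilon2\sqrt{\log N}$. Taking $\eta=\epsilon/4$, we find a constant $c_0=c_0(\epsilon,\delta)$ such that, for large $s$,
\begin{equation}
m\le c_0s^2\log N\quad\Longrightarrow\quad q\ge\frac{\epsilon^2}{25}\,s\log N.
\label{eq:simple}
\end{equation}

It remains to see that such a list is an adequate first stage. Let $\cK$ be a closed set of unit vectors in $\CC^N$ that is invariant under global phases, and put
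$$w(\cK):=\E\sup\left\{\frac{|\g^*(\x-\x')|}{\|\x-\x'\|_2}:\ \x,\x'\in\cK,\ \x\ne\x'\right\}.$$
For the $k$-sparse unit vectors, $w(\cK)=\cO(\sqrt{k\log(eN/k)})$. Our second stage is the projection estimator of \cite{PVY}, applied to the whole list:
\begin{equation}
\text{choose }(l,\hat\x)\in\{1,\dots,L\}\times\cK\text{ to maximize }\operatorname{Re}(\hat\x^*\cC^*\vv_l).
\label{eq:second}
\end{equation}
For sparse vectors this is hard thresholding of each $\cC^*\vv_l$, followed by keeping the result of largest norm. We write $\operatorname{dist}(\hat\x,\x)=\min_\theta\|\hat\x-e^{\mathrm i\theta}\x\|_2$, and call a vector flat if its nonzero entries have equal moduli.

\begin{thm}
Let $\cP$ have the $(L,q,p)$ list recovery property with $q>0$, and fix $\x\in\cK$.
\begin{enumerate}
\item[(i)] For $\delta\in(0,1)$, with probability at least $p-\delta$,
$$\operatorname{dist}(\hat\x,\x)\le8\,\frac{w(\cK)+\sqrt{\log(L/\delta)}}{\sqrt q}.$$
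\item[(ii)] Let $\cK$ be the $k$-sparse unit vectors, and let $\x$ be flat with $k$ nonzero entries. Suppose that $N\to\infty$, $\log L=o(k\log N)$, and $q\ge(1+\eta)k\log N$ for a fixed $\eta>0$. Then $\operatorname{dist}(\hat\x,\x)=o(1)$ with probability at least $p-o(1)$.
\end{enumerate}
\label{thm:second}
\end{thm}

\begin{proof}
We may write $\cC=\z\x^*+\mathcal G(\mathcal I-\x\x^*)$, where $\mathcal G$ is a Gaussian matrix independent of $\z$ and of the list. Condition on $\z$ and on a list with $\max_l|\vv_l^*\z|^2\ge q$. Then
$$\cC^*\vv_l=a_l\x+\g_l,\qquad\g_l:=\mathcal G^*\vv_l,\qquad a_l:=\z^*\vv_l-\x^*\g_l,$$
and each $\g_l$ is standard Gaussian in $\CC^N$.

(i) Let $\lambda=w(\cK)+\sqrt{\log(L/\delta)}$. By concentration, except with probability $\delta$, the supremum defining $w(\cK)$ is at most $\lambda$ for every $\g_l$. Since $\cK=-\cK$, this also gives $|\g_l^*\x'|\le\lambda$ for all $\x'\in\cK$. So the best value in \eqref{eq:second} for index $l$ is within $\lambda$ of $|a_l|$, and the chosen index satisfies $|a_l|\ge\sqrt q-3\lambda$. We may assume that $\lambda\le\sqrt q/4$, as the claim is trivial otherwise. Comparing $\hat\x$ with $\x'=(a_l/|a_l|)\x$ gives
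$$\tfrac12|a_l|\,\|\hat\x-\x'\|_2^2\le\operatorname{Re}\big((\hat\x-\x')^*\g_l\big)\le\lambda\|\hat\x-\x'\|_2,$$
and the bound follows.

(ii) Let $T_0$ be the support of $\x$. For each set $T$ we have $\PP[\|(\g_l)_T\|_2\ge\sqrt{|T|}+t]\le e^{-t^2}$. A union bound shows that, with probability $1-o(1)$,
$$\|(\g_l)_{T_0}\|_2^2=o(k\log N),\qquad\|(\g_l)_T\|_2^2\le|T|\log N+o(k\log N),$$
uniformly over $l$ and $|T|\le k$. In particular $A:=\max_l|a_l|^2\ge(1+\eta-o(1))k\log N$. Let $l$ be the chosen index and $T$ the chosen set of $k$ coordinates, and write $|T\setminus T_0|=\gamma k$. Optimality gives
$$(1-o(1))A\le\|(\cC^*\vv_l)_T\|_2^2\le(1-\gamma)|a_l|^2+\gamma k\log N+o(A).$$
Hence $\gamma=o(1)$ and $|a_l|^2=(1-o(1))A$. It follows that $\|(\cC^*\vv_l)_T-a_l\x\|_2^2=o(A)$, which proves the claim.
\end{proof}

\begin{cor}
Fix $p,\epsilon\in(0,1)$ and $\eta,\delta\in(0,1/2)$. Let $s\to\infty$ and $m=o(s^2\log N)$, and suppose that an $S$-bit decoder succeeds with probability at least $p$. In each case below there is a first stage $\Phi_\cP$ with $L=e^{\cO(1+m/s)}$ for which \eqref{eq:second} has the stated error with probability at least $p-\delta$, for large $s$.
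\begin{enumerate}
\item[(i)] If $Ss\le N^{1-\epsilon}$, then for each $\cK$ and each $\x\in\cK$ the error is at most
$$\frac{40\,w(\cK)}{\epsilon\sqrt{s\log N}}+o(1).$$
\item[(ii)] If $Ss=N^{o(1)}$, $k=\lfloor(1-\eta)s\rfloor$ and $\cK$ is the set of $k$-sparse unit vectors, then for each flat $\x\in\cK$ with $k$ nonzero entries the error is $o(1)$.
\end{enumerate}
\label{cor:equiv}
\end{cor}

\begin{proof}
Apply Theorems~\ref{thm:main} and~\ref{thm:second} with $\delta/2$ in place of $\delta$, and note that $\log L=o(s\log N)$. For (i) use \eqref{eq:simple}. For (ii) use $\eta/4$ in \eqref{eq:main}, which gives $q\ge(1-\eta/2)s\log N$ for large $s$.
\end{proof}

Thus the generality of the method of \cite{IVW} is also forced. Below the quadratic barrier, a design that serves the signals \eqref{eq:prior} with little communication also allows approximate recovery, by projection, in every model with $w(\cK)^2\ll s\log N$.

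Some algorithms examine all pairs or small tuples of columns, and may need more communication than we have allowed. A standard proxy for them is the following \cite{Kunisky}. A real function $f(\cC,\bb)$ has coordinate degree at most $D$ if it is a sum of functions, each depending arbitrarily on $\bb$ and on at most $D$ columns. Let $\PP$ be the law of $(\cC,\bb)$ under \eqref{eq:prior}, and let $\mathbb Q$ be the product of its two marginals. We say that $f$ separates these laws if its standard deviations under both are $o(|\E_\PP f-\E_{\mathbb Q}f|)$. The proof of the next result uses conditioning in a low-degree calculation, as in \cite{FP}.

\begin{thm}
Fix $\epsilon\in(0,1)$. Let $m,N\to\infty$, $s^2\le N^{1-\epsilon}$ and $1\le D\le s/2$. If a function of coordinate degree at most $D$ separates $\PP$ from $\mathbb Q$, then $\cP$ has the $(L,q,1-o(1))$ list recovery property with
$$L=\lceil Ne^{6Dm/s}\rceil,\qquad q=\frac{(\epsilon s\log N)^2}{72\,m}.$$
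In particular, if $m=\cO(s\log N)$, then $L=N^{\cO(D)}$ and $q\ge c\,s\log N$.
\label{thm:lowdeg}
\end{thm}

\begin{proof}
Put $q_0=\frac\epsilon6s\log N$ and $\Omega=\{\z:m/2\le\|\z\|_2^2\le2m\}$, so that $\PP[\z\in\Omega]\to1$. Let $\z'$ be an independent draw from the conditional law of $\z$ given $\bb$. Let $U$ be the set of $\z\in\Omega$ for which
$$\PP\big[\z'\in\Omega,\ |\z^*\z'|\ge q_0\ \big|\ \z\big]\le e^{-6Dm/s}.$$
Take as the list $L$ normalized copies of $\z'$. If $\z\in\Omega\setminus U$, one of them has $|\vv^*\z|^2\ge q_0^2/(2m)=q$, except with probability $e^{-N}$. It suffices to show that $\PP[\z\in U]\to0$.

For $t\le D$, let $\lambda_\z$ be the density of $t$ support columns given $\z$, relative to independent Gaussian columns. Set $\ell_t:=\E[\mathbf 1_U(\z)\lambda_\z\mid\bb]$. The normalized sum of these columns has correlation $\sqrt{t/s}$ with $\z$, and their deviations from their average are independent of $\z$ and of that sum. With $\varrho=t/s\le1/2$, the composition rule for Mehler kernels gives
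$$\langle\lambda_\z,\lambda_{\z'}\rangle=(1-\varrho^2)^{-m}\exp\left(\frac{2\varrho\operatorname{Re}(\z^*\z')-\varrho^2(\|\z\|_2^2+\|\z'\|_2^2)}{1-\varrho^2}\right)\le e^{3\varrho|\z^*\z'|}$$
for $\z,\z'\in\Omega$. Here we used $-\log(1-\varrho^2)\le\varrho^2/(1-\varrho^2)$. Since $|\z^*\z'|\le2m$, the definition of $U$ yields
$$\E_{\mathbb Q}\ell_t^2\le e^{3tq_0/s}+e^{6tm/s}e^{-6Dm/s}\le2N^{\epsilon t/2}.$$

Normalize $f$ so that $\E_{\mathbb Q}f=0$ and $\E_\PP f=1$. Both variances are then $o(1)$, and so $\E_\PP[f\mathbf 1_U]\ge\PP[\z\in U]-o(1)$. For fixed $\bb$, let $f=\sum_{|T|\le D}f_T$ be the orthogonal decomposition in which $f_T$ depends only on the columns in $T$ and has mean zero in each of them. Given $J$, the expectation of $f_T\mathbf 1_U$ is $\E_{\mathbb Q}[f_T\ell_{|T|}]$ if $T$ lies in the support, and is zero otherwise. There are $\binom stn^t$ sets of size $t$ that can lie in the support, and each does so with probability $n^{-t}$. By the Cauchy--Schwarz inequality,
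\[
\big(\E_\PP[f\mathbf 1_U]\big)^2\le\E_{\mathbb Q}f^2\sum_{t=0}^D\binom stn^{-t}\,\E_{\mathbb Q}\ell_t^2\le2\,\E_{\mathbb Q}f^2\sum_{t\ge0}N^{-\epsilon t/2}=o(1).\qedhere
\]
\end{proof}

\section{Evaluation of Specific Designs}
\label{sec:Eval}

We begin with the i.i.d.\ design, where Proposition~\ref{prop:screen} gives the exact constant. The matching decoder is a centered form of the screening step in \cite{CLM,SPARTA}; see \cite{XE} on the design of such scores.

\begin{thm}
Let $\cP=\mathcal I_m$, fix $p,\epsilon,\eta\in(0,1)$, and let $s\to\infty$.
\begin{enumerate}
\item[(i)] If $Ss\le N^{1-\epsilon}$ and an $S$-bit decoder succeeds with probability at least $p$, then
$$m\ge(2-o(1))\,s^2\Big(\sqrt{\log(N/S)}-\sqrt{\log s}\Big)^2.$$
For $Ss=N^{o(1)}$ this reads $m\ge(2-o(1))s^2\log N$.
\item[(ii)] If $s\ge\log N$ and $m\ge(2+\eta)s^2\log N$, then a decoder with $S=s\lceil\log_2N\rceil$ succeeds with probability $1-o(1)$.
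\end{enumerate}
\label{thm:iid}
\end{thm}

\begin{proof}
(i) Averaging \eqref{eq:screen} gives $\E\phi_\bb(\cc_*)\ge c/s$. The $m$ coordinates of the pair $(\bb,\cc_*)$ are i.i.d. By the Hille--Hardy formula, each has density $1+\zeta$ relative to the product of its marginals, where
$$\zeta(b,u)=\sum_{k\ge1}s^{-k}\mathsf L_k(b)\,\mathsf L_k(|u|^2)$$
and the $\mathsf L_k$ are the orthonormal Laguerre polynomials. Under the product law, $\E\zeta=0$ and $\E\zeta^2=s^{-2}+\cO(s^{-4})$. The $k$th term is a polynomial of degree $4k$ in Gaussian variables. By hypercontractivity, $\|\zeta\|_{L^a}\le\sum_{k\ge1}s^{-k}(a-1)^{2k}=\cO(1/s)$ for each fixed $a\ge2$. For fixed $\kappa>1$, the second order Taylor expansion of $(1+\zeta)^\kappa$ has remainder $\cO(|\zeta|^3+|\zeta|^{\kappa+3})$ on $\zeta\ge-1$. Therefore
$$\E(1+\zeta)^\kappa=1+\frac{\kappa(\kappa-1)}{2s^2}+\cO(s^{-3}).$$
Since $0\le\phi_\bb\le1$, H\"older's inequality gives
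$$\frac cs\le\Big(\frac SN\Big)^{1-1/\kappa}\exp\Big((1+o(1))\frac{(\kappa-1)m}{2s^2}\Big).$$
With $A=\log(N/S)$ and $B=\log s$, this says that
$$(1+o(1))\frac m{2s^2}\ge\frac A\kappa-\frac{B+\cO(1)}{\kappa-1}.$$
It suffices to consider subsequences along which $B/A$ converges, say to $\theta\le1-\epsilon$. The supremum of $1/\kappa-\theta/(\kappa-1)$ over $\kappa>1$ is $(1-\sqrt\theta)^2$, which proves (i).

(ii) Each party announces the column in its group with the largest score
$$Y_j=\sum_{i=1}^m(b_i-1)(|\cC_{ij}|^2-1).$$
For a support column the terms are i.i.d., with mean $1/s$ and bounded variance. As $m/s\ge\sqrt{(2+\eta)m\log N}$, its score exceeds $t:=\sqrt{(2+\eta/2)m\log N}$ with probability $1-o(1)$. Hence at least half of the support columns exceed $t$, with probability $1-o(1)$.

With probability $1-o(1)$ we also have $\sum_i(b_i-1)^2=(1+o(1))m$ and $\max_ib_i\le2\log m$. Moreover $t\log m=o(m)$, since $m\ge\log^3N$. Given such a $\bb$, Bernstein's inequality shows that any other column exceeds $t$ with probability at most $\exp(-(1-o(1))t^2/(2m))=o(1/N)$. A union bound completes the proof.
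\end{proof}

Theorem~\ref{thm:main} explains where the square comes from. If the intensities carry no phase information, a list of length $e^{\cO(m/s)}$ achieves only $q\approx m/s$, and this must reach $s\log N$. The same comparison applies to designs with dependent rows.

\begin{thm}
Fix $p,\epsilon\in(0,1)$ and let $s\to\infty$. Suppose that $Ss\le N^{1-\epsilon}$ and that an $S$-bit decoder succeeds with probability at least $p$. Then, with $c=c(p,\epsilon)$ and for large $s$, the following hold.
\begin{enumerate}
\item[(i)] If $\cP$ is block diagonal with at most $r$ columns in each block, then
$$m\ge\frac{c\,s^2\log N}{r+\log m}.$$
\item[(ii)] If $\cP$ is square and $\mathcal I\preceq\cP\cP^*\preceq\big(1+\frac1{16\log m}\big)\mathcal I$, then $m\ge c\,s^2\log N/\log m$.
\end{enumerate}
Conversely, for $2\le r\le s$ there is a design as in (i), with $M=4m=\cO(s^2\log N/r)$, for which a decoder with $S=s\lceil\log_2N\rceil$ succeeds with probability $1-o(1)$.
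\label{thm:designs}
\end{thm}

\begin{proof}
Apply Theorem~\ref{thm:main} with $\delta=p/2$. We may assume that $m\le c_0s^2\log N$, so that $q\ge c\,s\log N$ by \eqref{eq:simple}. Since $|\vv^*\z|\le\|\z\|_2$, Markov's inequality gives $m\ge c\,s\log N$. Thus $m\to\infty$ and $1+\log L\le Cm/s$.

In each case we find a $\sigma$-field $\mathcal F$ that determines $\bb$, and a number $\sigma^2$, such that with probability $1-o(1)$,
\begin{equation}
\E[e^{\vv\cdot\z}\mid\mathcal F]\le e^{\sigma^2\|\vv\|_2^2}\quad\text{for all }\vv\in\CC^m.
\label{eq:subg}
\end{equation}
A union bound over the list then gives
\begin{equation}
q\le C\sigma^2(1+\log L),
\label{eq:qupper}
\end{equation}
and hence $m\ge c\,s^2\log N/\sigma^2$.

(i) Let $\mathcal F$ record each block $\z_{(i)}$ of $\z$ up to a phase. The phases are conditionally independent and uniform. By Hoeffding's lemma, the left side of \eqref{eq:subg} is at most $\exp(\frac12\|\vv\|_2^2\max_i\|\z_{(i)}\|_2^2)$. So we may take $\sigma^2=C(r+\log m)$.

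(ii) Let $\mathcal F$ be generated by $\bb$. We use the Gaussian decomposition of \cite{BBo}. Write $\y:=\cP\z=\mathcal B\boldsymbol\xi+\g$, where $\boldsymbol\xi,\g$ are independent standard Gaussian vectors and $\mathcal B\mathcal B^*=\cP\cP^*-\mathcal I$. Put $\beta=4\log m$. Then $\|\mathcal B\|^2\le1/(4\beta)$, and $\max_ib_i\le\beta$ with probability $1-o(1)$. Fix such a $\bb$, and let $\Lambda(\uu)$ be the logarithm of the average of $e^{2\y\cdot\uu}$ over the torus $\{|\y|^2=\bb\}$. This function is even, and its real Hessian lies between $0$ and $4\beta\mathcal I$.

Given $\bb$, the vector $\boldsymbol\xi$ has density proportional to
$$\exp\big(-\|\boldsymbol\xi\|_2^2-\|\mathcal B\boldsymbol\xi\|_2^2+\Lambda(\mathcal B\boldsymbol\xi)\big).$$
This density is even, and its negative logarithm has Hessian at least $\mathcal I$. Under such a law, $\E e^f\le e^{\operatorname{Lip}(f)^2/2}$ for every Lipschitz $f$ of mean zero \cite{Ledoux}. The function $f(\boldsymbol\xi)=\vv\cdot\nabla\Lambda(\mathcal B\boldsymbol\xi)$ is odd and has $\operatorname{Lip}(f)^2\le4\beta\|\vv\|_2^2$. Therefore
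$$\E[e^{2\vv\cdot\y}\mid\bb]=\E\big[e^{\Lambda(\mathcal B\boldsymbol\xi+\vv)-\Lambda(\mathcal B\boldsymbol\xi)}\mid\bb\big]\le e^{2\beta\|\vv\|_2^2}\,\E[e^f\mid\bb]\le e^{4\beta\|\vv\|_2^2}.$$
Since $\|\cP^{-1}\|\le1$, this gives \eqref{eq:subg} with $\sigma^2=\beta$.

For the last claim take $k=\lceil C_1(s/r)^2\log N\rceil$ blocks, so that $m=kr$. Let each block be a $4r\times r$ matrix whose intensities determine every vector of $\CC^r$ up to phase \cite{BCE}. Then $\bb$ determines the scores
$$Y_j=\sum_{i=1}^k\frac{|\z_{(i)}^*(\cc_j)_{(i)}|^2}{\|\z_{(i)}\|_2^2}$$
as functions of the columns. Off the support, $Y_j$ is a sum of $k$ independent exponential variables of mean one. Since $k\ge\log N$, all these scores are at most $k+C\sqrt{k\log N}$ with probability $1-o(1)$. On the support, $Y_j$ has variance $\cO(k)$ and mean
$$k+\frac{k(r-1)}s\ge k+\tfrac12\sqrt{C_1k\log N}.$$
For large $C_1$, announcing the largest score in each group succeeds with probability $1-o(1)$.
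\end{proof}

These examples show that neither parameter in Theorem~\ref{thm:main} can be substantially improved. For the block design just constructed, with $r\ge\log m$, \eqref{eq:qupper} shows that $q\ge c\,s\log N$ requires $\log L\ge c'm/s$. So the exponent of the list length has the right order. In particular, the choice $r=s$ shows that a list of polynomial length may be needed even at the optimal measurement rate.

As for $q$, let $\cP$ determine $\z$ up to phase and let $m=\lceil(1+\eta)s\log N\rceil$. The score $|\z^*\cc_j|^2/\|\z\|_2^2$ is $(1+\eta+o(1))\log N$ for a typical support column, and at most $(1+o(1))\log N$ for all other columns. Maximizing it in each group is therefore a successful decoder. Yet no list can do better than $\|\z\|_2^2=(1+\eta+o(1))s\log N$. Hence the leading constant in \eqref{eq:main} is optimal when $Ss=N^{o(1)}$.

\section{Discussion}
\label{sec:Discuss}

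For designs with i.i.d.\ Gaussian columns and decoders with limited communication, the quadratic barrier can be passed only if the intensities already reveal something about their own phases. The amount they must reveal is the amount that a linear second stage needs. The proofs in Section~\ref{sec:Method} use no property of $\bb$ except that it is a function of $\z$. They therefore apply equally to quantized, saturated and other nonlinear measurements of $\cC\x$.

Three limitations should be kept in mind. First, these are not lower bounds against all polynomial time algorithms. Semidefinite programs with $N\times N$ variables need not fit Definition~\ref{def:decoder}. The same is true of lattice reduction, which can recover discrete signals such as \eqref{eq:prior} from very few exact measurements \cite{GKZ}. Second, Proposition~\ref{prop:extract} relies on Gaussian columns, so the converse says nothing about sparse or Fourier designs tailored to the sparsity basis. Third, the test in Proposition~\ref{prop:screen} comes from an information-theoretic argument. The list is formed from Gaussian averages of that test, but we do not know how to compute the test efficiently from an efficient decoder. Doing so would show that, for these decoders, the first stage is necessary in a computational sense as well.

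\end{document}
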